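# The price of commitment in autonomous exploration of non-stationary CMPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has to maintain navigation policies, with radius $L$ and accuracy $\epsilon$, in a controlled Markov process (CMP) that may change abruptly. We ask whether it loses anything by keeping its hypothesis fixed while the environment stands still. For learners that make $O(T^\rho)$ revisions in $T$ stationary steps, we show that a change at time $t$ costs $c\log t$ exploration steps, and we determine the best $c$ up to a factor $1-1/L$. This value does not depend on the number of states or actions. For small $\epsilon$ and large $L$ it is
$$\frac{2L}{\epsilon^2}\,\max\{1,\;4(1-\rho)\}.$$
So a learner that settles on a hypothesis pays four times the optimal price, and paying the optimal price requires about $T^{3/4}$ revisions even when nothing changes.

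## 1 Introduction

An agent that runs for a long time has to notice when its knowledge is out of date, without being misled by the many chance fluctuations it will see. We study this problem in the autonomous exploration model of Lim and Auer (2012). There the agent must find, for every state that can be reached incrementally in $L$ expected steps, a policy that reaches it in $(1+\epsilon)L$ expected steps. The stationary problem was studied further by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023).

Gajane et al. (2019) let the transition probabilities change $F$ times and count the *exploration steps*, at which the agent's hypothesis is wrong. Their algorithm builds a hypothesis and keeps it until a check rejects it, and they suggest this pattern for other non-stationary problems. They state a bound that is quadratic in $F$ and independent of the times of the changes, and they leave lower bounds open.

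We ask what it costs to commit to a hypothesis in this way. Consider a state whose navigation time is $(1+\epsilon/2)L$. The agent may include it or leave it out. Whichever it chooses, a shift of about $\epsilon L/2$ can make the choice wrong. An uncommitted agent can switch on weak evidence, because both choices are correct if nothing has changed. It needs strong evidence only when the old and the new environment have no correct hypothesis in common. In the example this takes a shift of $\epsilon L$, which is detected four times as fast.

We prove that this example is essentially the worst case among all CMPs, and we find the whole trade-off between revisions and exploration steps. The main difficulty is that in a general CMP hitting times can be heavy-tailed, and a state can be reachable in both environments but only by conflicting policies. Lemma 3 handles both problems: counting the successes of one suitable policy is always as informative as tossing a coin at every step. Our upper bound is linear in $F$, apart from the logarithms of the change times. Our lower bound shows that these logarithms cannot be removed, so the time-independent bound of Gajane et al. does not hold as stated.

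Logarithmic delays are classical in change detection. We use the statistic of Page (1954), and our lower bound follows the argument of Lai (1998); see also Lorden (1971). Estimating the environment first and then choosing an experiment goes back to Chernoff (1959), and Veeravalli et al. (2023) use it for change detection. Logarithmic costs per change are also known for tracking a mean (Gafni et al., 2026) and for satisficing bandits (Zhang et al., 2026). For stationary identification with several correct answers, Degenne and Koolen (2019) obtain optimality by sticking to one answer. In our problem sticking is suboptimal. We are not aware of an earlier sharp constant for exploration steps, or of an earlier trade-off of this kind.

## 2 Problem Setting

The state space $\mathcal S$ is countable and there are $A$ actions. One of them, RESET, always leads to the starting state $s_0$. Step $t$ is governed by unknown transition probabilities $P_t(y|x,a)$, and the sequence $(P_t)$ is fixed in advance. As in Gajane et al. (2019), the start counts as a change. The changes occur at times $1=t_1<\dots<t_F$ and cut time into $F$ *segments*. We write
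$$\Lambda=\sum_{f=1}^F\log t_f .$$

Fix $L\ge1$ and $\epsilon\in(0,1]$. Policies may be randomized and history-dependent. A policy is *on* $\mathcal K$ if it plays RESET outside $\mathcal K$. In a fixed CMP, $\tau(s|\pi)$ is the expected time that $\pi$ takes to reach $s$ from $s_0$.

**Definition 1 (Lim and Auer, 2012).** $\mathcal S_L^\to$ is the smallest set that contains $s_0$ and has the following property: if $\tau(s|\pi)\le L$ for a policy $\pi$ on this set, then $s$ belongs to it.

This is the fixed-point form of their definition (Chen et al., 2023, Lemma 1).

**Definition 2 (Exploration steps and revisions).** Before each step the learner announces a *hypothesis*, consisting of a set $\mathcal K$ and a policy $\pi_s$ for each $s\in\mathcal K$. It is *correct* for a CMP if $\mathcal K\supseteq\mathcal S_L^\to$ and $\tau(s|\pi_s)\le(1+\epsilon)L$ for all $s\in\mathcal K$. Step $t$ is an *exploration step* if the hypothesis is not correct for $P_t$. It is a *revision* if the hypothesis differs from the one at step $t-1$. The total number of exploration steps is $N$.

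The learner is given an integer $S$ with $|\mathcal S^\to_{L'}|\le S$ in every segment, where $L'=(1+\epsilon)L$. This bound affects only the additive term of our result. It excludes no CMP, because $S=\lceil(4L'+2)A^{2L'}\rceil$ is always valid. Indeed, uniformly random actions visit each state of $\mathcal S^\to_{L'}$ within $2L'$ steps with probability at least $A^{-2L'}/2$, and at most $2L'+1$ states are visited in that time.

Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli distributions, and put
$$\alpha=\frac1{L+1},\qquad \beta=\frac1{(1+\epsilon)L+1}.$$
Let $\mu\in(\beta,\alpha)$ solve $\mathrm{kl}(\beta,\mu)=\mathrm{kl}(\alpha,\mu)$. Our constants are
$$\kappa=\frac1{\mathrm{kl}(\beta,\alpha)},\qquad \bar\kappa=\frac1{\mathrm{kl}(\beta,\mu)},\qquad c(\rho)=\max\{\kappa,\,(1-\rho)\bar\kappa\}.$$
We have $1\le\kappa\le\bar\kappa$. The identity
$$\mathrm{kl}(u,v)=\int_v^u\frac{u-x}{x(1-x)}\,dx\tag{1}$$
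shows that $\kappa\sim 2(L+1)^2/(L\epsilon^2)$ and $\bar\kappa\sim4\kappa$ as $\epsilon\to0$, uniformly in $L$.

## 3 An algorithm for exploration with few revisions

The algorithm takes an exponent $\rho\in[0,1]$ and a slack $\eta\in(0,1/10]$. Set
$$\xi=\frac{\eta\beta}{10\bar\kappa},\qquad H=\lceil1/\xi\rceil,\qquad\gamma=\frac{\xi}{12SH^2}.$$

**Trials.** Let $\mathcal K\ni s_0$ be finite and $s\notin\mathcal K$. A *trial on $\mathcal K$ with target $s$* is a policy on $\mathcal K$ that starts in $s_0$ and ends with its first RESET, which comes at step $H$ at the latest. Let $\mathrm{len}$ be its number of steps, including the RESET. Let $\mathrm{hit}\in\{0,1\}$ indicate whether it visits $s$. Its *rate* is $\mathbb E[\mathrm{hit}]/\mathbb E[\mathrm{len}]$.

For given $\mathcal K$ and $s$, every trial is a mixture of finitely many deterministic ones, so there is a largest rate $r$. The *best trial* is a deterministic trial that maximizes $\mathbb E[\mathrm{hit}-r\,\mathrm{len}]$ from every history, as found by backward induction. It has rate $r$.

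**Models.** A *model* $\hat P$ has a domain $\mathcal C\ni s_0$ with $|\mathcal C|\le S$, and transition probabilities $\hat P(\cdot|x,a)$ for $x\in\mathcal C$, such that
$$\text{a trial on a subset of $\mathcal C$ with rate at least $\beta+\xi$ has its target in $\mathcal C$.}\tag{2}$$
Two models or CMPs are *$d$-close on $\mathcal K$* if their transition probabilities differ by at most $d$ for all $x\in\mathcal K$, all actions and all next states. A model is *accurate* for a CMP if they are $\gamma$-close on the model's domain. Two models *agree* if they are $2\gamma$-close on the intersection of their domains.

A *survey* is the sampling procedure of Appendix II. Given a failure probability $q$, it uses at most $n_1$ steps and either fails or returns a model. The number $n_1$ is polynomial in $S,A,L,1/\xi$ and $\log(1/q)$.

**Chains.** A *chain* is a list of distinct states $s_0,\dots,s_k$, together with a trial on $\{s_0,\dots,s_{i-1}\}$ with target $s_i$ for each $i\ge1$. It defines a hypothesis, in which the policy for $s_i$ repeats the trial for $s_i$. With respect to a model or a CMP, a chain

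- has *level* $r$ if its states lie in the domain and all its trials have rate at least $r$;
- is *closed at* $r$ if every trial on its set of states has rate below $r$;
- is *$\lambda$-safe* if it has level $\beta+\lambda$ and is closed at $\alpha-\lambda$.

**Tests and blocks.** Let $m$ be the smallest positive integer such that, with $q=\eta/(4m)$,
$$m\ge\frac{2\bar\kappa}{\eta},\qquad n_1+H\le\eta m,\qquad m\,e^{-m\xi^2/(2H^3)}\le q.\tag{3}$$
A *test* repeats a trial until at least $m$ steps have been used. A *low test* passes if the number of hits per step is at most $\beta+5\xi$. A *high test* passes if this number is at least $\alpha-5\xi$. A passed test earns one of the scores
$$M=(1-2\eta)m/\kappa,\qquad\bar M=(1-2\eta)m/\bar\kappa,$$
which satisfy $M\ge\bar M\ge1$.

Time is divided into *blocks* of $n=n_1+m+H\le(1+\eta)m$ steps, and unused steps are filled with RESET. Throughout a block the algorithm announces the chain that was last selected before the block began. Initially this is the chain $(s_0)$.

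---

**Figure 1: CHR (commit, hedge, rebuild).** Repeat the following round.

**Building phase** (one block). Run a survey. If it fails, start a new round. Otherwise call its model $\hat P$ the *reference*. Begin with the chain $(s_0)$. While some trial on its states has rate at least $\mu$ in $\hat P$, append the target together with its best trial. Select the resulting *committed chain*, and set $V_0=V_0'=0$.

**Checking phase.** For blocks $j=1,2,\dots$:

1. Set $X_j=X_j'=-2$ and run a survey. If it fails, go to step 4. Otherwise call its model $\hat Q$. If $\hat P$ and $\hat Q$ do not agree, set $X_j'=1$.
2. If no chain is $3\xi$-safe for both models, take a chain of level $\beta+3\xi$ in both that cannot be extended, and let $\mathcal K$ be its set of states.
   - If some best trial of $\hat P$ on $\mathcal K$ has rate at least $\alpha-3\xi$ in $\hat P$, run a low test on it.
   - Otherwise run a high test on a trial on $\mathcal K$ that has rate at least $\alpha-3\xi$ in $\hat Q$.

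   If the test passes, set $X_j=M$.
3. If step 2 did not apply and the committed chain is not $2\xi$-safe for $\hat Q$, go through its trials in order.
   - Run a low test on the first one whose rate in $\hat Q$ is below $\beta+2\xi$.
   - If there is none, run a high test on a trial on the chain's states that has rate at least $\alpha-2\xi$ in $\hat Q$.

   If the test passes, set $X_j=\bar M$.
4. Set $V_j=\max(V_{j-1},0)+X_j$ and $V_j'=\max(V_{j-1}',0)+X_j'$. Let $z_j=(1+\eta)\log j+\log(16/\eta)$.
5. **Hedge.** If $V_j\ge(1-\rho)z_j$, the survey did not fail, and some chain is $2\xi$-safe for both models, select such a chain. Otherwise select the committed chain.
6. **Rebuild.** If $\max(V_j,V_j')\ge z_j$, start a new round.

---

By (2), these constructions use only states in the domains of the models concerned. The trials needed for the high tests exist, because in those cases the chain has the required level but is not safe for $\hat Q$.

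**Theorem 1.** There is a number $C$, polynomial in $S,A,L,1/\epsilon$ and $1/\eta$, such that the following holds for CHR. For every sequence of CMPs with $F$ changes and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$N\le(1+24\eta)\,c(\rho)\sum_{f=1}^F\log t_f+C\Big(F+\log\frac1\delta\Big).$$
In every stationary CMP, the expected number of revisions in the first $T$ steps is at most $3T^\rho+O(\log(1/\eta))$.

**Theorem 2.** Let $L>1$ and $\nu>0$, and consider any learner.

(a) Suppose that $N<\infty$ with probability at least $1-\delta$ whenever there are finitely many changes. Let $F\ge2$ and $0<c<(1-1/L)\kappa$. Then there are sequences with $F$ changes, $F+1$ states, $F$ actions and arbitrarily large $t_2$ on which $N\ge c\Lambda$ with probability at least $1-(F-1)\delta-\nu$.

(b) Suppose that in every stationary CMP the expected number of revisions in $T$ steps is $O(T^\rho)$. Let $0<c<(1-1/L)(1-\rho)\bar\kappa$. Then there are sequences with $F=2$, three states, two actions and arbitrarily large $t_2$ on which $N\ge c\log t_2$ with probability at least $1/2-\nu$.

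Fix $\delta<1/2$, $S\ge3$ and $A\ge2$. Let $c^*(\rho)$ be the infimum of all $c$ for which some learner with $O(T^\rho)$ expected stationary revisions guarantees $N\le c\Lambda+O(F)$ with probability $1-\delta$. The two theorems give
$$\Big(1-\frac1L\Big)\,c(\rho)\;\le\;c^*(\rho)\;\le\;c(\rho).$$
For $\rho=1$ the learner is unrestricted. For $\rho=0$ it eventually stops revising in a stationary CMP. The function $c(\rho)$ reaches its minimum at $\rho=1-\kappa/\bar\kappa$, which tends to $3/4$ as $\epsilon\to0$.

Part (a) with $F=2$ rules out every bound that is independent of the change times, including Theorem 2 of Gajane et al. (2019). The proof of their Lemma 4 bounds the probability of a false alarm in one window, whereas the test is applied to an unbounded number of windows.

**Reasons for the design**

- A hedge is safe for both the reference and the latest survey. It is therefore correct if either of them is accurate.
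- Evidence of size $z$ arises by chance with probability at most $e^{-z}$ per block. Hedging at $(1-\rho)\log j$ thus causes about $T^\rho$ revisions, while rebuilding needs evidence of about $\log j$.
- If a hedge exists, evidence against a wrong committed chain accumulates at about $1/\bar\kappa$ per step. If none exists, it accumulates at about $1/\kappa$ per step. These two cases give the two terms of $c(\rho)$.
- The statistic $V'$ replaces an outdated reference even when no test applies. Without it, the algorithm could depend on fallible surveys forever.

## 4 Analysis and Proof of Theorem 1

We first show that a trial can be tested as if it were a coin, and use this to analyze one block. We then bound the numbers of rounds and revisions. Finally we bound the number of wrong selections made under an outdated reference.

### 4.1 Preliminary lemmas

The next two lemmas are proved in Appendices I and II.

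**Lemma 1.**

(a) Repeating a trial of rate $r>0$ reaches its target in expected time $1/r-1$. A chain that is $\xi$-safe for a CMP is correct for it.

(b) Let two models or CMPs be $3\gamma$-close on $\mathcal K$, where $|\mathcal K|\le S$, and let $s\notin\mathcal K$. After merging all states outside $\mathcal K\cup\{s\}$, their one-step laws from $\mathcal K$ differ by at most $\xi$ in total variation. The two rates of any trial on $\mathcal K$ differ by at most $\xi$.

(c) If two models agree, a chain of level $\beta+2\xi$ in one lies in the domain of the other. A chain that is $3\xi$-safe for one is $2\xi$-safe for the other.

**Lemma 2.** If the CMP does not change during a survey, then with probability at least $1-q$ the survey returns an accurate model.

We also need some estimates for $\mathrm{kl}$. Since $\alpha\le1/2$, the weight $1/(x(1-x))$ in (1) decreases on $[\beta,\alpha]$. Hence $\mathrm{kl}(\alpha,\beta)\ge\mathrm{kl}(\beta,\alpha)$. On $[\beta,\alpha]^2$, both partial derivatives of $\mathrm{kl}$ are at most $1/\beta$ in absolute value. Therefore $\mu-\beta$ and $\alpha-\mu$ are at least $\beta/\bar\kappa\ge100\xi$, and
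$$\begin{aligned}
\min\{\mathrm{kl}(\beta+5\xi,\alpha-5\xi),\ \mathrm{kl}(\alpha-5\xi,\beta+5\xi)\}&\ge(1-\eta)/\kappa,\\
\min\{\mathrm{kl}(\beta+5\xi,\mu-\xi),\ \mathrm{kl}(\alpha-5\xi,\mu+\xi)\}&\ge(1-\eta)/\bar\kappa.
\end{aligned}\tag{4}$$
The committed chain has level $\mu$ and is closed at $\mu$ in $\hat P$. So every selected chain is $2\xi$-safe for the current reference.

### 4.2 Bounding the fluctuations of a single trial

For $u,v\in(0,1)$, define the payoff of a trial as
$$B_{u,v}=\Big(\frac uv\Big)^{\mathrm{hit}}\Big(\frac{1-u}{1-v}\Big)^{\mathrm{len}-\mathrm{hit}}.$$
If every step were an independent coin with success probability $v$, this would be a likelihood ratio.

**Lemma 3.** Fix a set $\mathcal K$ with $|\mathcal K|\le S$ and a target $s$. In each of the following cases, the trial $\pi$ satisfies $\mathbb E_Q[B_{u,v}]\le1$.

(a) $\pi$ is the best trial of $\hat P$ and has rate $r$ there, $Q$ is $3\gamma$-close to $\hat P$ on $\mathcal K$, and $u<v\le r-\xi$.

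(b) $u>v$, the rate of $\pi$ in $\hat Q$ is at least $u$, and no trial has rate above $v$ in both $Q$ and $\hat Q$.

*Proof.* Put $\omega=\frac{u-v}{v(1-u)}>-1$. Then
$$B_{u,v}=(1+\omega\,\mathrm{hit})(1+\omega v)^{-\mathrm{len}}.$$

For a given environment and a number $r\ge0$, define a function $U$ on the histories $h$ of a trial. Let $U(h)=1$ if $h$ ends in $s$, and $U(h)=0$ if RESET is forced for any other reason. Otherwise let
$$U(h)=\max\Big\{0,\ \max_{a\ne\mathrm{RESET}}\mathbb E[U(h')\mid h,a]-r\Big\},$$
where $h'$ is the next history. Then $0\le U\le1$. By backward induction, the initial history $h_0$ satisfies
$$U(h_0)=r+\max_{\text{trials}}\mathbb E[\mathrm{hit}-r\,\mathrm{len}].\tag{5}$$
Let $h_k$ be the history after $k$ steps, and set
$$W_k=(1+\omega U(h_k))(1+\omega v)^{-k},$$
stopped at $k=\mathrm{len}-1$. For either sign of $\omega$ we have
$$1+\omega(U+v)\le(1+\omega U)(1+\omega v).\tag{6}$$

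(a) Here $\omega<0$. Define $U$ from $\hat P$ and $r$, so that $U(h_0)=r$ by (5). Whenever $\pi$ continues, $\mathbb E_{\hat P}U(h')=U(h)+r$. Lemma 1(b) then gives $\mathbb E_QU(h')\ge U(h)+v$. By (6), $W$ is a supermartingale under $Q$. When $\pi$ resets, $U(h)=\mathrm{hit}$. Therefore
$$\mathbb E_Q[B_{u,v}]=\frac{\mathbb E_QW_{\mathrm{len}-1}}{1+\omega v}\le\frac{1+\omega r}{1+\omega v}\le1.$$

(b) Here $\omega>0$. As the trial varies, the vectors
$$\big(\mathbb E_Q[\mathrm{hit}-v\,\mathrm{len}],\ \mathbb E_{\hat Q}[\mathrm{hit}-v\,\mathrm{len}]\big)$$
form a convex set that misses the open positive quadrant. By separation there is $\zeta\in[0,1]$ such that every trial satisfies
$$\zeta\,\mathbb E_Q[\mathrm{hit}-v\,\mathrm{len}]+(1-\zeta)\,\mathbb E_{\hat Q}[\mathrm{hit}-v\,\mathrm{len}]\le0.$$

Consider the environment that secretly chooses $Q$ with probability $\zeta$, and $\hat Q$ otherwise, and keeps this choice for the whole trial. Its next-state law, given the history and the action, does not depend on the trial. So we can define $U$ from this environment with $r=v$, using an arbitrary law after impossible histories.

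By (5), $U(h_0)\le v$. Every continuation has $\mathbb EU(h')\le U(h)+v$, so $W$ is a supermartingale by (6). Since $\mathrm{hit}\le U$ at the RESET, we obtain
$$\zeta\,\mathbb E_Q[B_{u,v}]+(1-\zeta)\,\mathbb E_{\hat Q}[B_{u,v}]\le\frac{W_0}{1+\omega v}\le1.$$
The rate of $\pi$ in $\hat Q$ is at least $u$, so
$$\mathbb E_{\hat Q}\log B_{u,v}\ge\mathrm{kl}(u,v)\,\mathbb E_{\hat Q}[\mathrm{len}]>0.$$
Jensen's inequality gives $\mathbb E_{\hat Q}[B_{u,v}]>1$. Hence $\zeta>0$ and $\mathbb E_Q[B_{u,v}]\le1$. ∎

### 4.3 Analyzing a single checking block

Call a CMP $Q$ *near* if it is $3\gamma$-close to the reference on every chain that has level $\beta+2\xi$ in the reference. Otherwise call it *far*. If the reference is accurate for $Q$, then $Q$ is near.

Consider a checking block during which the CMP is $Q$. The block is *good* if its survey returns an accurate model and its test, if there is one, passes. It is *bad* otherwise. It *errs* if the chain it selects is not correct for $Q$.

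**Lemma 4.** Conditionally on the history before such a block:

(a) If $Q$ is near, the block does not err and $\mathbb Ee^{X_j}\le1/2$. If the reference is accurate for $Q$, then also $\mathbb Ee^{X_j'}\le1/2$.

(b) The block is bad with probability at most $2q$.

(c) If $Q$ is far and the block is good, then $X_j'=1$.

*Proof.* (a) The selected chain is $2\xi$-safe for $\hat P$. By Lemma 1 it is $\xi$-safe, and hence correct, for $Q$.

Condition on the survey. Every tested trial is on the states of a chain of level $\beta+2\xi$ in $\hat P$, where $Q$ and $\hat P$ are $3\gamma$-close. Lemma 3 applies to the four kinds of test as follows.

- *Step 2, low test.* Use Lemma 3(a) with $(u,v)=(\beta+5\xi,\alpha-5\xi)$.
- *Step 2, high test.* Use Lemma 3(b) with $(u,v)=(\alpha-5\xi,\beta+5\xi)$. A trial with rate above $v$ in both $Q$ and $\hat Q$ would have rate above $\beta+4\xi$ in $\hat P$, and would extend the chain.
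- *Step 3, low test.* Use Lemma 3(a) with $(u,v)=(\beta+5\xi,\mu-\xi)$.
- *Step 3, high test.* Use Lemma 3(b) with $(u,v)=(\alpha-5\xi,\mu+\xi)$. The committed chain is closed at $\mu$ in $\hat P$, hence at $v$ in $Q$.

In each case the product of the payoffs is a nonnegative supermartingale. If the test passes, this product is at least $e^{m\,\mathrm{kl}(u,v)}$. By (4), a test therefore passes with probability at most $e^{-(1-\eta)m/\kappa}$ in step 2, and at most $e^{-(1-\eta)m/\bar\kappa}$ in step 3. With (3), this gives
$$\mathbb Ee^{X_j}\le e^{-2}+e^{-\eta m/\bar\kappa}\le2e^{-2}\le1/2.$$
Two accurate models of $Q$ agree. So for an accurate reference, $\mathbb Ee^{X_j'}\le e^{-2}+eq\le1/2$.

(b) By Lemma 2, the survey returns an accurate model except with probability $q$. Suppose it does, and let $u$ be the threshold of the test. By Lemma 1(b), the true rate of the tested trial is at most $u-\xi$ in a low test and at least $u+\xi$ in a high test.

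The variables $\mathrm{hit}-u\,\mathrm{len}$ of successive trials are i.i.d. and lie in $[-H,1]$. Their mean is at most $-\xi$ in a low test and at least $\xi$ in a high test. The test fails only if, for some $k\in[m/H,m]$, the sum of the first $k$ variables has the opposite sign to their mean. By Hoeffding's inequality and (3), this has probability at most $me^{-m\xi^2/(2H^3)}\le q$.

(c) Suppose $\hat Q$ is accurate and agrees with $\hat P$. By Lemma 1(c), every chain of level $\beta+2\xi$ in $\hat P$ lies in both domains. So $Q$ is $3\gamma$-close to $\hat P$ on it, and $Q$ is near. ∎

### 4.4 Bounding the number of rounds and revisions

Put $c_0=\log(16/\eta^3)$. We use two properties of the thresholds:
$$\sum_{j\ge1}e^{-z_j}\le\frac18,\qquad z_j\le(1+\eta)\log t+2\eta k+c_0\quad\text{if } j\le t+k,\ t\ge1,\ k\ge0.\tag{7}$$
The second follows from $t+k\le t(1+k)$ and $\log(1+k)\le\eta k+\log(1/\eta)$.

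**Lemma 5.** With probability at least $1-\delta/2$, the number of rounds satisfies $R\le\lceil2F+3\log(2/\delta)\rceil$. In a stationary CMP, the expected number of revisions in $T$ steps is at most $3T^\rho+6c_0+8$.

*Proof.* Consider a round in a stationary CMP $Q$, and imagine that its checking phase continues forever. The statistic $V_j$ is the largest of the sums $X_i+\dots+X_j$ with $1\le i\le j$. If $Q$ is near, Lemma 4(a) and Markov's inequality give
$$\mathbb P(V_j\ge z)\le\sum_{k\ge1}2^{-k}e^{-z}=e^{-z}.\tag{8}$$
The same holds for $V_j'$ if the reference is accurate.

Call a round *spurious* if it ends although the CMP was constant during it. By Lemma 2, (7) and (8), a round is spurious with conditional probability at most $q+1/4\le1/3$. If $R>r$, then at least $r-F$ of the first $r$ rounds are spurious. Markov's inequality, applied to $2$ raised to their number, gives
$$\mathbb P(R>r)\le(4/3)^r\,2^{F-r}.$$
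This is at most $\delta/2$ when $r\ge2F+3\log(2/\delta)$.

In a stationary CMP we have $\mathbb ER\le3/2$. A round causes at most $1+2J$ revisions in the first $T$ steps, where $J$ counts its checking blocks $j\le T$ with $V_j\ge(1-\rho)z_j$.

**Case 1:** $Q$ is near. By (8), Hölder's inequality and (7),
$$\mathbb EJ\le\sum_{j\le T}e^{-(1-\rho)z_j}\le T^\rho.$$

**Case 2:** $Q$ is far. Let $k$ be the number of checking blocks of the round, truncated at $T$. Lemma 4 gives $\mathbb EX_j'\ge1-6q\ge0.85$. On the other hand,
$$\sum_{j\le k}X_j'\le V_k'\le z_k+1\le0.2k+c_0+1.$$
Wald's identity yields $\mathbb EJ\le\mathbb Ek\le2(c_0+1)$.

The expected number of revisions is thus at most $\frac32\big(1+2T^\rho+4(c_0+1)\big)$. ∎

### 4.5 Bounding the errors under an outdated reference

A *piece* is a maximal run of checking blocks that belong to one round and lie entirely within one segment. There are at most $R+F$ pieces. By Lemma 4(a), blocks err only in *far pieces*, that is, pieces whose CMP is far. We cut all pieces at an arbitrary finite time. The bounds below do not depend on this time.

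Consider a piece with $k$ blocks in segment $f$. Put $t=t_f$ if its round began before $t_f$, and $t=1$ otherwise. The first case occurs for at most one piece per segment. By (7), all thresholds in the piece are at most
$$\bar z=(1+\eta)\log t+2\eta k+c_0.$$

**Lemma 6.** Suppose a far piece has $k$ blocks, of which $d$ are bad and $y$ err. Then
$$k\le\bar z+3d+1,\qquad y\le\frac{c(\rho)\,\bar z}{(1-2\eta)m}+3d+1.$$

*Proof.* The round survives the first $k-1$ blocks of the piece. By Lemma 4(c), their values $X_j'$ sum to at least $k-1-3d$. This proves the first bound. For the second, let $Q$ be the CMP of the piece. There are three cases.

**Case 1:** The committed chain is correct for $Q$. A hedge selected in a good block is $2\xi$-safe for an accurate model, and is correct by Lemma 1. So good blocks do not err, and $y\le d$.

**Case 2:** No accurate model of $Q$ shares a $3\xi$-safe chain with $\hat P$. Then every good block has $X_j=M$. If $i$ of the first $k-1$ blocks are good, then $iM-2d\le\bar z$. Hence
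$$y\le i+1+d\le\bar z/M+3d+1.$$

**Case 3:** Neither of the above holds. Then some accurate model of $Q$ shares a $3\xi$-safe chain with $\hat P$. All accurate models of $Q$ agree, so by Lemma 1(c) this chain is $2\xi$-safe for each of them. A good block therefore always has a hedge available, and it can err only if $V_j<(1-\rho)z_j$.

The committed chain is not correct, so it is not $2\xi$-safe for any accurate model. Every good block thus runs a test and has $X_j\ge\bar M$. If the $i$-th good block errs, then $i\bar M-2d\le(1-\rho)\bar z$. Hence
$$y\le(1-\rho)\bar z/\bar M+3d.$$

The lemma follows because $\max\{1/M,(1-\rho)/\bar M\}=c(\rho)/((1-2\eta)m)$. ∎

### 4.6 Proof of Theorem 1

Let $\Phi,D,Y,Z$ be the sums of $k,d,y,\bar z$ over the far pieces. Whether a block belongs to a far piece is determined before the block starts. By Lemma 4(b), $\exp(D-4q\Phi)$ is a supermartingale as the blocks are revealed. By Ville's maximal inequality, with probability at least $1-\delta/2$ we have
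$$D\le4q\Phi+\log(2/\delta)$$
at all times. Assume this event and the event of Lemma 5.

Put $G=c_0(R+F)+\log(2/\delta)$, and recall that $4q=\eta/m$. Then
$$Z\le(1+\eta)\Lambda+2\eta\Phi+G,\qquad D\le\eta\Phi/m+G,\qquad\Phi\le Z+3D+G,$$
where the last inequality comes from Lemma 6. Together they give $\Phi\le(1+\eta)\Lambda+5\eta\Phi+5G$. Since $\eta\le1/10$, it follows that
$$\Phi\le3\Lambda+10G,\qquad Z\le(1+7\eta)\Lambda+3G,\qquad D\le3\eta\Lambda/m+2G.$$
The second bound of Lemma 6 now gives
$$Y\le\Big(\frac{1+7\eta}{1-2\eta}\,c(\rho)+9\eta\Big)\frac\Lambda m+10G.$$

A block can contain exploration steps only if it is the first block, follows a building block, follows an erring block, or does not lie in one segment together with its predecessor. Hence $N\le n(Y+R+2F)$. Using $n\le(1+\eta)m$, $c(\rho)\ge1$ and $\eta\le1/10$, we obtain
$$N\le(1+24\eta)\,c(\rho)\Lambda+12\,nG.$$

By Lemma 5, $G=O\big(c_0(F+\log(1/\delta))\big)$. Pinsker's inequality gives $\bar\kappa\le2/(\alpha-\beta)^2\le72L^2/\epsilon^2$, so $1/\xi$ is polynomial in $L,1/\epsilon$ and $1/\eta$. Since $n_1$ depends only polylogarithmically on $m$, the conditions (3) hold for a polynomially bounded $m$. This proves the bound on $N$. The bound on revisions is part of Lemma 5. ∎

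## 5 Proof of Theorem 2

We use CMPs with a starting state $s_0$, some *goals*, and one further state $\bot$. Each goal $g$ has its own action and a rate $r\in(0,1/2)$. In $s_0$, this action leads to $g$ with probability $2r$ and to $\bot$ otherwise. From all other states, every action leads to $s_0$.

The optimal navigation time of $g$ is $1/r-1$. So a correct hypothesis contains $g$ if $r\ge\alpha$ and omits it if $r<\beta$. For $u,v\le\alpha$, identity (1) gives
$$\tfrac12\mathrm{kl}(2u,2v)=\int_v^u\frac{u-x}{x(1-2x)}\,dx\le\frac L{L-1}\,\mathrm{kl}(u,v).\tag{9}$$

Let $\mathbb P_0$ be the law of the interaction under a fixed, eventually constant sequence in which $g$ has rate $v$. For large $T$, put $w=\lceil c\log(2T)\rceil$. For $t\in(T,2T]$, let $\mathbb P_t$ be the law when the rate of $g$ changes to $u$ at step $t$.

**Lemma 7.** Let $\theta>\frac c2\mathrm{kl}(2u,2v)$. For each $T$, let $t\in(T,2T]$ and let $E$ be an event determined by the steps before $t+w$. If $\mathbb P_0(E)=O(wT^{-\theta})$, then $\mathbb P_t(E)\to0$ as $T\to\infty$.

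*Proof.* During the steps $t,\dots,t+w-1$, the action of $g$ is played in $s_0$ at most $\lceil w/2\rceil$ times. Draw its outcomes in advance. The log-likelihood ratio of $\mathbb P_t$ to $\mathbb P_0$ is then one of the first $\lceil w/2\rceil$ partial sums of an i.i.d. sequence, or zero. Under $\mathbb P_t$ the terms have mean $\mathrm{kl}(2u,2v)$.

Choose $\theta'$ strictly between $\frac c2\mathrm{kl}(2u,2v)$ and $\theta$. By the strong law of large numbers, all these sums are at most $\theta'\log T$ with probability tending to one. Thus $\mathbb P_t(E)\le T^{\theta'}\mathbb P_0(E)+o(1)\to0$. ∎

*Proof of Theorem 2(a).* By (9) and continuity, there is $u<\beta$ with $\frac c2\mathrm{kl}(2u,2\alpha)<1$. Start with goals $g_2,\dots,g_F$, all of rate $\alpha$. At time $t_f$ the rate of $g_f$ will drop to $u$. We choose these times one after another.

Suppose $t_2,\dots,t_{f-1}$ have been chosen, and let $\mathbb P_0$ be the law with no further change. Under $\mathbb P_0$, every correct hypothesis contains $g_f$. So there is $t_0$ such that, with probability at least $1-\delta-\nu/(2F)$, all hypotheses from step $t_0$ on contain $g_f$. Let $\sigma$ be the first step from $t_0$ on at which $g_f$ is omitted.

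Take $T>t_0$. The probabilities $\mathbb P_0(t\le\sigma<t+w)$ sum to at most $w$ over $t\in(T,2T]$. Choose $t$ for which this probability is at most $w/T$. The two laws coincide before step $t$, so Lemma 7 with $\theta=1$ gives, for large $T$,
$$\mathbb P_t(\sigma\ge t+w)=\mathbb P_0(\sigma\ge t)-o(1)\ge1-\delta-\nu/F.$$
On this event the $w\ge c\log t$ steps starting at $t$ are exploration steps. Set $t_f=t$.

At each stage we take $T$ beyond all earlier windows, so that the probabilities of the earlier events are unchanged. A union bound over $f$ completes the proof. ∎

*Proof of Theorem 2(b).* Let $\mathbb P_0$ correspond to the stationary CMP with one goal $g$ of rate $\mu$. Let $E_t$ be the event that one of the steps $t+1,\dots,t+w-1$ is a revision. By assumption,
$$\sum_{t\in(T,2T]}\mathbb P_0(E_t)=O(wT^\rho).$$
So some $t$ in this range has $\mathbb P_0(E_t)=O(wT^{-(1-\rho)})$.

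The law of the hypothesis announced at step $t$ is unaffected by a change at $t$. If this hypothesis contains $g$ with probability at least $1/2$, change the rate to a fixed $u$ slightly below $\beta$. Otherwise change it to $u=\alpha$. In either case the hypothesis is wrong with probability at least $1/2$.

By (9) and the definition of $\mu$, both choices satisfy $\frac c2\mathrm{kl}(2u,2\mu)<1-\rho$. Lemma 7 gives $\mathbb P_t(E_t)\to0$. So with probability at least $1/2-o(1)$, a wrong hypothesis is kept for $w\ge c\log t$ steps. ∎

## 6 Concluding remarks

We determined, up to a factor $1-1/L$, how the cost of a late change depends on the number of revisions a learner may make. For small $\epsilon$ and large $L$, keeping a hypothesis until it is refuted costs a factor of four. The loss is avoided by acting on weak evidence whenever one hypothesis suits both the old environment and the suspected new one. The same idea may be useful in other tracking problems with several correct answers.

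Our bounds concern long lifespans and hold with high probability. The polynomial $C$ has large degree, and we have not tried to make the search over chains computationally efficient. It remains open whether the constant $c(\rho)$ can be combined with an additive cost per change equal to the best stationary sample complexity. The exact constant for small $L$ is also open.

## Appendix I: Proof of Lemma 1

(a) By Wald's identity, the trials up to and including the first hit have expected total length $\mathbb E[\mathrm{len}]/\mathbb E[\mathrm{hit}]=1/r$. The last RESET is not needed to reach the target, so the navigation time is $1/r-1$. This is at most $(1+\epsilon)L$ when $r\ge\beta$.

Let $\mathcal K$ be the set of states of a $\xi$-safe chain. Suppose that some policy on $\mathcal K$ reaches a state $s\notin\mathcal K$ in expected time at most $L$. Run it until it reaches $s$ or has made $H-1$ steps, and then play RESET. This run has expected length at most $L+1$. By Markov's inequality it hits $s$ with probability at least $1-L/H$.

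Cut the run after each RESET. Conditionally on the past, each part is a trial on $\mathcal K$. So the largest rate $r$ of such a trial satisfies $1-L/H\le r(L+1)$. This gives $r\ge\alpha-\xi$, which contradicts closedness. Hence $\mathcal K$ has the property in Definition 1, and $\mathcal K\supseteq\mathcal S_L^\to$.

(b) The merged one-step laws differ in total variation by at most $3\gamma(S+1)\le\xi/(2H^2)$. Merging does not affect $\mathrm{hit}$ or $\mathrm{len}$. The two runs of a trial can therefore be coupled so that they differ with probability at most $\xi/(2H)$. Thus $\mathbb E[\mathrm{hit}]$ and $\mathbb E[\mathrm{len}]$ each change by at most $\xi/2$. Since $\mathbb E[\mathrm{hit}]\le1\le\mathbb E[\mathrm{len}]$, their ratio changes by at most $\xi$.

(c) Use induction along the chain. If $s_0,\dots,s_{i-1}$ lie in both domains, then by (b) the trial for $s_i$ has rate at least $\beta+\xi$ in the other model. By (2), $s_i$ lies in the domain of that model. The claim about safety now follows from (b). ∎

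## Appendix II: The survey and proof of Lemma 2

The survey is a simple version of the sample-and-expand scheme of Tarbouriech et al. (2020). Let
$$k_1=\Big\lceil\frac2{\gamma^2}\log\frac{4SA}q\Big\rceil,\qquad k_2=\Big\lceil\frac1\beta\log\frac{2SAk_1}q\Big\rceil,\qquad n_1=SAk_1k_2(H+1).$$

Begin by placing $s_0$ in $\mathcal C$. Whenever a state $x$ enters $\mathcal C$, collect $k_1$ transitions from $x$ for each action $a$, and let $\hat P(\cdot|x,a)$ be their empirical distribution. To collect one transition, repeat the trial stored for $x$ until it arrives at $x$, play $a$, and then play RESET. No trial is needed for $s_0$. The survey fails if $k_2$ repetitions do not suffice.

After sampling, look for a trial on $\mathcal C$ with rate at least $\beta+\xi$ in $\hat P$. If there is none, return $\hat P$, which then satisfies (2). If there is one and $|\mathcal C|=S$, the survey fails. Otherwise store the trial and add its target to $\mathcal C$. The procedure uses at most $n_1$ steps and ends in $s_0$.

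*Proof of Lemma 2.* Suppose that all distributions estimated so far are within $\gamma$ of the truth in every coordinate. By Lemma 1(b), every trial found so far has true rate at least $\beta$. By Lemma 1(a) and induction, all their targets lie in $\mathcal S^\to_{(1+\epsilon)L}$, so no $(S+1)$-th state is found. Also, each repetition of a stored trial succeeds with probability at least $\beta$. A given transition is therefore missed with probability at most $(1-\beta)^{k_2}\le q/(2SAk_1)$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $k$ i.i.d. samples has uniform error above $d$ with probability at most $2e^{-2kd^2}$. Identify $\mathcal S$ with a set of integers and take $d=\gamma/2$. A given estimated distribution then has an error above $\gamma$ in some coordinate with probability at most $q/(2SA)$.

A union bound over the first failure, among at most $SA$ distributions and $SAk_1$ transitions, gives total failure probability at most $q$. ∎
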